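# Polynomial-Size Deterministic Approximations for Vehicle Routing with Time Windows under Budgeted or Independent Delays

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the vehicle routing problem with time windows (VRPTW) under nonnegative travel delays. For every fixed $\varepsilon>0$, and up to a factor $1-\varepsilon$ in the size of the delays, we reduce two standard models to a deterministic VRPTW with polynomially many copies of each customer and one time resource. The first is the robust model with a fixed number of separable convex budgets, such as cardinality, knapsack or axis-parallel ellipsoidal budgets, of any magnitude. The second has independent delays with arbitrary finite distributions. There, one network bounds the probability of missing any time window within a factor $1+\varepsilon$, at all risk levels simultaneously. Neither costs nor time windows are relaxed. On acyclic graphs, robust pricing with this guarantee takes $2^{\mathrm{poly}(1/\varepsilon)}$ times a pseudo-polynomial of fixed degree. We also prove that exact reformulations of this kind need exponential size, and that exact robust pricing is strongly NP-hard for a single knapsack and for an axis-parallel ellipsoid.

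**Keywords:** vehicle routing problem, time windows, robust optimization, chance constraints, approximation schemes.

## 1 Introduction

The best exact methods for the vehicle routing problem with time windows (VRPTW) generate routes by dynamic programming. They work because the timing of a partial route is summarized by one number, its earliest service time. With uncertain travel times, this number becomes a function of the uncertainty budget, or an entire probability distribution. Exponentially many partial routes can then be incomparable, even at the same customer.

Robust optimization often avoids such difficulties by returning to the deterministic problem. Bertsimas and Sim [1] showed that cardinality-constrained cost uncertainty can be handled through a short list of nominal problems, and Poss [2] extended this to sets with several knapsack constraints. For uncertain demands, Pessoa et al. [3] turned the robust capacitated routing problem into a deterministic one with a heterogeneous fleet.

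Time windows have resisted this approach. Pessoa et al. [4] proved that the robust shortest path problem with time windows is strongly NP-hard under the cardinality-constrained set. Their labeling algorithm is pseudo-polynomial only when the budget $\Gamma$ is fixed. Munari et al. [5] used labels whose dimension grows with $\Gamma$ in a branch-price-and-cut method, and Bartolini et al. [6] developed an exact method for one vehicle and one knapsack. Wang et al. [7] instead allowed non-robust columns and removed them with cutting planes.

Recently, Campos et al. [8] showed that a *given* route can be checked against any compact convex uncertainty set by maximizing the delay on each of its subpaths. They filter columns with a few scenarios during pricing and reject the remaining infeasible ones afterwards. They then compare five uncertainty sets by simulating independent delays, in search of good trade-offs between cost and risk. Their work raises two questions. Can the subpath description be used to *generate* robust routes, as well as to check them? And can one optimize against the risk itself, with no uncertainty set in between?

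On the second question, Errico et al. [9] gave an exact method for hard time windows, stochastic service times and a constraint on the success probability. The closest approximation schemes are those of Li and Deshpande [10] and Li and Yuan [11]. They treat a single deadline, relax it by a factor $1+\varepsilon$, and incur an *additive* error $\varepsilon$ in probability. A route with time windows has quadratically many overlapping constraints at different scales, and additive errors accumulate along it. To our knowledge, no approximation scheme was available for either model with general time windows.

We answer both questions, for nonnegative delays and up to a factor $1-\varepsilon$ in their size. The contributions are:

- A structural theorem that approximates the delays a route tolerates by deterministic buffers, deterministic margins and local budget checks, with only $\mathrm{poly}(1/\varepsilon)$ checks involving any one arc (Theorem 3.1).
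- A reduction from the robust VRPTW to a deterministic VRPTW on copies of the customers. It applies to any compact set for which a single budget can be tested by a small automaton. Its size is polynomial for fixed $\varepsilon$ and a fixed number of separable convex budgets or scenarios (Theorem 4.1 and Proposition 1).
- A reduction of polynomial size, for fixed $\varepsilon$, under independent finitely supported delays. It has *relative* error $\varepsilon$ in the probability of missing any window (Theorem 5.1).
- A robust pricing algorithm for acyclic graphs and the same budget or scenario sets, whose pseudo-polynomial running time has degree independent of $\varepsilon$ (Theorem 6.1).
- Lower bounds showing that the scaling cannot be removed and that the size cannot be polynomial in $1/\varepsilon$ (Theorem 6.2).

Section 2 defines the models, and Section 3 gives the structural theorem. Sections 4 and 5 contain the two reductions. Section 6 presents their consequences and limits, and Section 7 concludes. The longer proofs are in the appendices.

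## 2 Problem definition and delay models

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed graph with customers $1,\dots,n$, departure depot $0$ and arrival depot $n+1$. Each arc $e$ has a cost and a nominal time $\bar t_e\in\mathbb Z_+$, which includes the service time at its tail. Each node $v$ has a window $[w^a_v,w^b_v]\subseteq[0,H]$ with integer endpoints, where $H\ge2$. Early vehicles wait. The VRPTW asks for a cheapest set of routes serving each customer once, subject to windows, capacity and fleet size.

A *route* is an elementary path $R=(r_0,\dots,r_m)$ from $0$ to $n+1$, so it has at most $N=n+1$ arcs. For $x\in\mathbb R^{\mathcal A}$, let $x(P)$ be its sum over a path $P$, and let $x(s,p]$ be its sum from $r_s$ to $r_p$. We say that $R$ *tolerates* a delay vector $\eta\ge0$ if it meets every window under travel times $\bar t+\eta$. Unrolling the recursion for service times, as in [8], shows that this holds if and only if

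$$
w^a_{r_s}+\bar t(s,p]+\eta(s,p]\le w^b_{r_p}\qquad\text{for all }0\le s\le p\le m. \tag{1}
$$

Throughout, $|I|$ is the binary length of the input and $1/\varepsilon$ is an integer of at least $20$.

### 2.1 Deterministic expansions

An *expansion* of $\mathcal G$ is a directed graph whose nodes are copies of nodes of $\mathcal G$. Each of its arcs is a copy of the arc joining the two originals. Copies keep their costs and demands, but have their own deterministic windows and travel times.

A *lift* of $R$ is a path through copies of $r_0,\dots,r_m$ that respects these windows. The *deterministic problem* on an expansion is the VRPTW in which exactly one copy of each customer is visited. Its pricing problem has an ordinary single time resource.

### 2.2 Uncertainty sets

Let $U\subset\mathbb R^{\mathcal A}_+$ be nonempty and compact, and put $h(P)=\max_{\eta\in U}\eta(P)$. A route is *$U$-robust* if it tolerates every $\eta\in U$.

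A *budget set* with $L$ budgets has the form

$$
U=\Big\{\eta:\ 0\le\eta\le\hat t,\ \ \sum_{e}f_{le}(\eta_e)\le1,\ l=1,\dots,L\Big\},
$$

where each $f_{le}$ is continuous, convex and nonnegative, with $f_{le}(0)=0$. We assume that

$$
\psi_e(\theta)=\max_{0\le x\le\hat t_e}\Big(x-\sum_l\theta_lf_{le}(x)\Big),\qquad\theta\in\mathbb R^L_+,
$$

can be evaluated to any required precision in polynomial time. Table 1 lists three examples from [8]. For the ellipsoid, discarding negative deviations does not affect robustness.

**Table 1:** Budget sets and their closed forms, for arcs with $\hat t_e>0$.

| Uncertainty set | $f_{le}(x)$ | $\psi_e(\theta)$ |
|---|---|---|
| Cardinality-constrained | $x/(\Gamma\hat t_e)$ | $\max\{0,\hat t_e-\theta/\Gamma\}$ |
| Disjoint knapsacks | $x/\Delta_l$ for the knapsack $l$ containing $e$, otherwise $0$ | $\hat t_e\max\{0,1-\theta_l/\Delta_l\}$ |
| Axis-parallel ellipsoidal | $x^2/(\Omega\hat t_e)^2$ | $\Omega^2\hat t_e^2/(4\theta)$ if $2\theta\ge\Omega^2\hat t_e$, otherwise $\hat t_e-\theta/\Omega^2$ |

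A *scenario set* is the convex hull of $D$ nonnegative rational vectors. The discrete and factor model sets of [8] have this form when delays are measured from lower bounds on the travel times. For the factor model, $D$ is bounded by a function of the number of factors. Scenario sets can already be handled exactly with $D$ time resources, so budget sets are the main case of interest.

### 2.3 Independent delays

In the stochastic model, the $\eta_e$ are independent and nonnegative. Each has a finite distribution, listed in the input with rational values and probabilities. The *risk* $\rho(R,\eta)$ is the probability that $R$ does not tolerate $\eta$. The risk of a solution is the probability that at least one of its routes fails.

## 3 Characterization of tolerated delays by buffer plans

System (1) ties the windows to the delays on all subpaths. We separate the two by inserting planned idle time and by closing windows early. Put

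$$
\Lambda=2/\varepsilon^2,\qquad K=4/\varepsilon^3.
$$

Fix a set $\mathbb G$ of $O(\varepsilon^{-1}\log(H/\varepsilon))$ nonnegative multiples of $\varepsilon$, containing $0$, such that every multiple of $\varepsilon$ in $[0,H]$ can be rounded down or up to $\mathbb G$ within a factor $1+\varepsilon$. It suffices to take $\varepsilon$ times the integers in $[0,2H/\varepsilon]$ with at most $\lceil\log_2(1/\varepsilon)\rceil+1$ significant bits.

A *plan* for $R$ is a partition of its arcs into consecutive nonempty *blocks* $P_1,\dots,P_J$. Each block has a *buffer* $\beta_j\in\mathbb G$ and a *margin* $\mu_j\in\mathbb G$, subject to three conditions:

- **(P1)** $\beta_j=0$ unless $P_j$ is a single arc.
- **(P2)** $\mu_j\le\Lambda(\beta_j+\beta_{j+1})$ for $j<J$.
- **(P3)** $R$ meets all windows when each arc $e\in P_j$ takes time $\bar t_e+\beta_j$ and the window at its head closes $\mu_j$ earlier.

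For $i\le j$, write

$$
P_{ij}=P_i\cup\dots\cup P_j,\qquad C_{ij}=\beta_i+\dots+\beta_j+\mu_j.
$$

The pair $(i,j)$ is *short* if $j-i<K$.

**Theorem 3.1.** *Let $R$ be a route.*

*(a) For any plan, any $c>0$ and any $\eta\ge0$: if $\eta(P_{ij})\le c\,C_{ij}$ for all short pairs, then $R$ tolerates $\eta/((1+\varepsilon)c)$.*

*(b) If $R$ tolerates the zero vector, it has a plan such that $\eta(P_{ij})\le(1+4\varepsilon)C_{ij}$ for all $i\le j$ and all $\eta\ge0$ that $R$ tolerates.*

*Proof.* Given in Appendix A. □

**Remark.** *The plan in (b) does not depend on the delay model. Windows enter only through the deterministic condition (P3). Blocks may contain many arcs and their scales may differ greatly, yet each arc lies in $P_{ij}$ for at most $K^2$ short pairs.*

The inequalities $\eta(P_{ij})\le C_{ij}$ resemble the burstiness constraints of Cruz [12]. Part (a) uses the shifting argument of Hochbaum and Maass [13], which (P2) makes applicable.

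## 4 Deterministic expansion for the robust problem

A *test* is a nondeterministic finite automaton that reads the arcs of an elementary path. It accepts if some run ends in an accepting state, and a run with no valid move stays in a rejecting state. A *budget test* for $B\ge0$ with accuracy $\varepsilon$ accepts every path with $h(P)\le B$, and accepts only paths with $h(P)\le(1+\varepsilon)B$. It involves no time windows.

**Theorem 4.1.** *Let $U\subset\mathbb R_+^{\mathcal A}$ be nonempty and compact. Suppose that every rational budget has a budget test of accuracy $\varepsilon/20$ with at most $S$ states. Then there is an expansion with $(S\varepsilon^{-1}\log H)^{O(\varepsilon^{-6})}$ copies of each node such that, for every route $R$,*

$$
R\text{ is }U\text{-robust}\ \Longrightarrow\ R\text{ has a lift}\ \Longrightarrow\ R\text{ is }(1-\varepsilon)U\text{-robust}. \tag{2}
$$

*Given the tests, it can be built in time polynomial in this bound and $|I|$.*

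**Proposition 1.** *Budget sets have budget tests of accuracy $\varepsilon$ with $(2L/\varepsilon+1)^L\cdot O(N/\varepsilon)$ states. Scenario sets have such tests with $O(N/\varepsilon)^D$ states. Hence, for fixed $\varepsilon$ and fixed $L$ or $D$, an expansion satisfying (2) can be built in polynomial time.*

*Proof of both statements.* Given in Appendix B. □

The size does not depend on $\Gamma$, $\Delta_l$ or $\Omega$. The expansion is the product of $\mathcal G$ with the automaton in Algorithm 1, which guesses a plan and verifies its short pairs. The deterministic time resource enforces (P3).

**Algorithm 1:** Nondeterministic certification of a route. For $j=1,2,\dots$:

1. Guess $\beta_j,\mu_j\in\mathbb G$. If $j>1$, reject unless $\mu_{j-1}\le\Lambda(\beta_{j-1}+\beta_j)$.
2. For $k=j,\dots,j+K-1$, guess $B_{jk}\in\mathbb G$ and start a budget test $T_{jk}$ for $(1+4\varepsilon)B_{jk}$.
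3. Read a nonempty sequence $P_j$ of arcs, exactly one if $\beta_j>0$, and feed it to all running tests.
4. For each short pair $(i,j)$, reject unless $T_{ij}$ accepts and $B_{ij}\le(1+\varepsilon)C_{ij}$. Then discard $T_{ij}$.
5. Accept if the arrival depot has been reached.

## 5 Deterministic expansion for independent delays

The same plans describe the risk of a route. The risk bound is stored at the arrival depot, so one network serves every risk level.

**Theorem 5.1.** *For the independent delays of Section 2.3, one can build in time $|I|^{\mathrm{poly}(1/\varepsilon)}$ an expansion in which each copy of the arrival depot has a label in $[0,1]$, such that:*

*(a) every lift of a route $R$ ends at a label of at least $\rho(R,(1-\varepsilon)\eta)$;*

*(b) every route $R$ that tolerates the zero vector has a lift ending at a label of at most $(1+\varepsilon)\rho(R,\eta)$.*

*Proof.* Given in Appendix D. □

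The role of the budget test is taken by the following tool.

**Proposition 2.** *For these delays, let $B\ge0$ and $q\in[0,1]$ be rationals of polynomial length, and let $1/\kappa$ be a positive integer. In time $|I|^{\mathrm{poly}(1/\kappa)}$ one can build a test that accepts every path with $\Pr[\eta(P)>B]\le q$, and accepts only paths with $\Pr[\eta(P)>(1+\kappa)B]\le(1+\kappa)q$.*

*Proof.* Given in Appendix C. □

Applying this test to $J$ blocks could lose a factor $(1+\kappa)^J$, which grows with the route. By Theorem 3.1, however, a failure is witnessed, up to scaling, by at most $K$ blocks. We show that the loss is therefore only $(1+\kappa)^{O(K)}$, so $\kappa$ can depend on $\varepsilon$ alone.

## 6 Algorithmic consequences and limits

### 6.1 Routing and pricing

By *pricing* we mean finding a cheapest route under arc costs of arbitrary sign. We omit capacity from pricing, since it only adds a pseudo-polynomial factor.

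**Corollary 1.** *Let $\delta\ge0$ satisfy $(1+\varepsilon)\delta<1$.*

*(a) On the expansion of Theorem 4.1, an optimal deterministic solution costs no more than any $U$-robust solution, and it is $(1-\varepsilon)U$-robust.*

*(b) On the expansion of Theorem 5.1, require the labels $\hat\rho_R$ of the chosen lifts to satisfy*

$$
\sum_R-\ln(1-\hat\rho_R)\le-\ln\big(1-(1+\varepsilon)\delta\big). \tag{3}
$$

*An optimal deterministic solution then costs no more than any solution of risk at most $\delta$. Its risk under $(1-\varepsilon)\eta$ is at most $(1+\varepsilon)\delta$.*

*(c) If $\mathcal G$ is acyclic, pricing with the guarantee of (b) takes time $H\cdot|I|^{\mathrm{poly}(1/\varepsilon)}$, for all $\delta$ at once.*

*Proof.* Part (a) follows from (2).

For (b), the routes of a solution are arc-disjoint, so they fail independently. Theorem 5.1(a) and (3) give the risk bound. Conversely, lift a solution of risk at most $\delta$ using Theorem 5.1(b). Lemma D.1, with one witnessing coordinate, gives $1-\prod_R(1-\hat\rho_R)\le(1+\varepsilon)\delta$, which is (3).

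For (c), all times in the expansion are multiples of $\varepsilon/20$. Dynamic programming over pairs (node, time) finds a cheapest lift to every copy of the arrival depot. □

In the robust case, $\varepsilon$ can be removed from the degree of the polynomial.

**Theorem 6.1.** *Let $\mathcal G$ be acyclic, and let $U$ be a budget set with fixed $L$ or a scenario set with fixed $D$. In time $2^{\mathrm{poly}(1/\varepsilon)}(|I|H)^{O(1)}$ one can find a $(1-\varepsilon)U$-robust route that costs no more than any $U$-robust route, or certify that no $U$-robust route exists.*

*Proof.* Given in Appendix E. □

### 6.2 Lower bounds

**Theorem 6.2.** *Put $k=1$ for the cardinality-constrained and single knapsack sets, and $k=2$ for the axis-parallel ellipsoidal set. The following hold on acyclic graphs with polynomially bounded times.*

*(a) For each of these sets, deciding whether a $U$-robust route exists is strongly NP-hard. Under the exponential time hypothesis [14], the guarantee of Theorem 6.1 cannot be achieved in time $2^{o(\varepsilon^{-1/k})}(|I|H)^{O(1)}$.*

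*(b) For each of these sets and infinitely many $n$, there are an instance and an $\varepsilon=\Theta(n^{-k})$ for which every expansion satisfying (2) has at least $2^{n/8}$ nodes. The same bound applies to exact expansions.*

*(c) Unless P = NP, the guarantee of Corollary 1(c) cannot be achieved in time polynomial in $|I|$, $H$ and $1/\varepsilon$, even for identically distributed two-point delays.*

*Proof.* Given in Appendix F. □

Strong NP-hardness for the cardinality-constrained set is due to [4]. Part (b) needs no complexity assumption.

## 7 Conclusion

Once delays may be scaled by $1-\varepsilon$, time windows can be separated from uncertainty. They become a deterministic constraint, and the uncertainty reduces to a bounded number of simultaneous single-budget tests. For fixed $\varepsilon$, this gives polynomial-size deterministic networks for a fixed number of separable convex budgets and for independent finitely supported delays.

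The results concern complexity. The exponents are far too large for the networks to be built as described, and we report no experiments. It would be useful to learn whether coarse plans, generated on demand, filter columns better than scenarios do. Other open questions are the optimal dependence on $\varepsilon$, an analogue of Theorem 6.1 for risk, and correlated random delays.

## References

[1] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

[2] M. Poss. Robust combinatorial optimization with knapsack uncertainty. *Discrete Optimization*, 27:88–102, 2018.

[3] A. A. Pessoa, M. Poss, R. Sadykov, and F. Vanderbeck. Branch-cut-and-price for the robust capacitated vehicle routing problem with knapsack uncertainty. *Operations Research*, 69(3):739–754, 2021.

[4] A. A. Pessoa, L. Di Puglia Pugliese, F. Guerriero, and M. Poss. Robust constrained shortest path problems under budgeted uncertainty. *Networks*, 66(2):98–111, 2015.

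[5] P. Munari, A. Moreno, J. De La Vega, D. Alem, J. Gondzio, and R. Morabito. The robust vehicle routing problem with time windows: Compact formulation and branch-price-and-cut method. *Transportation Science*, 53(4):1043–1066, 2019.

[6] E. Bartolini, D. Goeke, M. Schneider, and M. Ye. The robust traveling salesman problem with time windows under knapsack-constrained travel time uncertainty. *Transportation Science*, 55(2):371–394, 2021.

[7] A. Wang, A. Subramanyam, and C. Gounaris. Robust vehicle routing under uncertainty via branch-price-and-cut. *Optimization and Engineering*, 23:1895–1948, 2022.

[8] R. A. de Campos, L. C. Coelho, and P. Munari. Polynomial time separation algorithms for robust vehicle routing under travel-time uncertainty. Technical Report CIRRELT-2026-15, 2026.

[9] F. Errico, G. Desaulniers, M. Gendreau, W. Rei, and L.-M. Rousseau. The vehicle routing problem with hard time windows and stochastic service times. *EURO Journal on Transportation and Logistics*, 7(3):223–251, 2018.

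[10] J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. In *Proceedings of FOCS*, 2011. arXiv:1012.3189.

[11] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. In *Proceedings of STOC*, 2013. arXiv:1211.1149.

[12] R. L. Cruz. A calculus for network delay, part I: Network elements in isolation. *IEEE Transactions on Information Theory*, 37(1):114–131, 1991.

[13] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136, 1985.

[14] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.

[15] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

[16] D. V. Lindley. The theory of queues with a single server. *Mathematical Proceedings of the Cambridge Philosophical Society*, 48(2):277–289, 1952.

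[17] K. Chen, J. Li, Y. Rabani, and Y. Zhang. New results on a general class of minimum norm optimization problems. arXiv:2504.13489, 2025.

[18] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, SE-2(3):227–231, 1976.

## Appendix A Proof of Theorem 3.1

We first show that short pairs control all pairs.

**Lemma A.1.** *In any plan, $\sum_{l=i}^{j-1}\mu_l\le2\Lambda C_{ij}$ for all $i\le j$. Moreover, let $c>0$ and suppose that numbers $y_l$ satisfy $y_i+\dots+y_j\le cC_{ij}$ for all short pairs. Then $y_i+\dots+y_j\le(1+\varepsilon)cC_{ij}$ for all pairs.*

*Proof.* Summing (P2) gives the first claim. Hence, for some residue modulo $K$, the indices $l\in\{i,\dots,j-1\}$ with that residue have total margin at most $(2\Lambda/K)C_{ij}=\varepsilon C_{ij}$.

Cut the sequence $i,\dots,j$ after each such index. Every piece is a short pair. The values $C$ of the pieces add up to $C_{ij}$ plus the margins at the cuts. Adding the inequalities of the pieces proves the second claim. □

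*Proof of part (a).* Let $s<p$. Suppose the subpath from $r_s$ to $r_p$ has its first arc in $P_i$ and its last arc in $P_j$. By (P1), the buffers on this subpath add up to $\beta_i+\dots+\beta_j$. Thus (P3) implies

$$
w^a_{r_s}+\bar t(s,p]+C_{ij}\le w^b_{r_p}.
$$

By Lemma A.1, $\eta(s,p]\le\eta(P_{ij})\le(1+\varepsilon)cC_{ij}$. So $\eta/((1+\varepsilon)c)$ satisfies (1). □

*Proof of part (b).* Define

$$
a_p=\max_{s\le p}\big(w^a_{r_s}-\bar t(0,s]\big),\qquad b_p=\min_{q\ge p}\big(w^b_{r_q}-\bar t(0,q]\big),\qquad d_p=b_p-a_p.
$$

The sequences $a$ and $b$ are integer and nondecreasing. Since $R$ tolerates zero, $0\le a_p\le b_p\le H$. Let $\eta\ge0$ be tolerated. Applying (1) to the positions attaining $a_s$ and $b_p$ gives

$$
\eta(s,p]\le b_p-a_s\qquad(s\le p). \tag{4}
$$

*Construction.* Position $0$ is an *anchor*. After an anchor $u$, the next anchor is the first $v>u$, if any, with

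$$
(a_v-a_u)+(b_v-b_u)>\varepsilon d_u.
$$

Let $p^*$ be the last anchor at or before $p$, and put $c_u=a_u+\varepsilon d_u$. By construction,

$$
a_p\le c_{p^*},\qquad b_p\le b_{p^*}+\varepsilon d_{p^*}. \tag{5}
$$

The arc entering an anchor $v$ forms a block by itself. Its *exact buffer* is $c_v-c_u$, where $u$ is the previous anchor. The maximal runs of other arcs form the remaining blocks, with exact buffer zero. All heads in a block have the same last anchor, say $w$, and the *exact margin* of the block is $b_w-c_w=(1-\varepsilon)d_w$.

These numbers are multiples of $\varepsilon$ in $[0,H]$. Round them down to $\mathbb G$ to obtain $\beta_j$ and $\mu_j$. Condition (P1) is immediate.

*Condition (P2).* For consecutive anchors $u<v$, the exact buffer is

$$
\beta=(1-\varepsilon)(a_v-a_u)+\varepsilon(b_v-b_u).
$$

It satisfies $\beta\ge\varepsilon^2d_u$ and $\beta\ge\varepsilon(b_v-b_u)$. Hence $d_v\le d_u+(b_v-b_u)\le(1+\varepsilon)\beta/\varepsilon^2$. The exact margins belonging to $u$ and to $v$ are therefore both at most $\beta/\varepsilon^2$.

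Every block except the last either enters an anchor or is immediately followed by the arc entering the next anchor. Rounding loses a factor of at most $1+\varepsilon\le2$, so (P2) holds.

*Condition (P3).* Start service at $r_p$ at time $c_{p^*}+\bar t(0,p]$. Consecutive starts differ by the nominal time plus the exact buffer. Opening times are respected by (5). Closing times are respected because $c_{p^*}$ plus the exact margin equals $b_{p^*}\le b_p$. Rounding buffers and margins down preserves feasibility.

*The bound on delays.* Let $P_{ij}$ run from position $s$ to position $p$, and put $u=s^*$ and $v=p^*$. Before rounding, $C_{ij}$ telescopes to $b_v-c_u$. Since $d_u,d_v\le b_v-a_u$, we have

$$
b_v-c_u\ge(1-\varepsilon)(b_v-a_u),\qquad b_p-a_s\le(1+\varepsilon)(b_v-a_u),
$$

where the second inequality uses (5). With (4), this yields

$$
\eta(P_{ij})\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,C_{ij}\le(1+4\varepsilon)C_{ij}.\qquad\square
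$$

## Appendix B Proofs of Theorem 4.1 and Proposition 1

Here and in Appendices D and E, we work with accuracy $\varepsilon$ and lose at most $11\varepsilon$. The stated theorems follow by running the constructions with $\varepsilon/20$.

*Proof of Theorem 4.1.* Algorithm 1 needs to remember the buffers and margins of the last $K$ blocks, and at most $K^2$ guessed budgets and test states. As it reads an arc, it guesses whether that arc ends its block. It is therefore an automaton with $(|\mathbb G|S)^{O(K^2)}$ states.

For a state $\sigma$, let $\beta(\sigma)$ and $\mu(\sigma)$ be the buffer and margin of the last arc read, both zero initially. Build the expansion as follows.

- Create a node $(v,\sigma)$ with window $[w^a_v,w^b_v-\mu(\sigma)]$ whenever this interval is nonempty.
- Join $(v,\sigma)$ to $(v',\sigma')$, with travel time $\bar t_{vv'}+\beta(\sigma')$, whenever the automaton can move from $\sigma$ to $\sigma'$ on arc $(v,v')$.
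- Keep only initial states at depot $0$ and accepting states at depot $n+1$.

Lifts of $R$ correspond exactly to accepting runs whose blocks, buffers and margins satisfy (P3). Conditions (P1) and (P2) are checked by the automaton.

Suppose $R$ is $U$-robust. It then tolerates zero, so it has the plan of Theorem 3.1(b). For each short pair, let $B_{ij}$ be $\min\{C_{ij},H\}$ rounded up to $\mathbb G$. Since also $h(P_{ij})\le H$, we get $h(P_{ij})\le(1+4\varepsilon)B_{ij}$. All inspected tests can accept, so $R$ has a lift.

Conversely, a lift gives a plan with $h(P_{ij})\le(1+\varepsilon)^2(1+4\varepsilon)C_{ij}$ for all short pairs. As $(1+\varepsilon)^3(1+4\varepsilon)\le e^{7\varepsilon}$, Theorem 3.1(a) shows that $R$ is $(1-7\varepsilon)U$-robust. □

*Proof of Proposition 1.* For $B=0$, accept if and only if every arc read has zero delay throughout $U$. Now let $B>0$.

For a budget set, we guess dual multipliers, as in [1, 2]. Delays outside $P$ may be set to zero, and $\eta=0$ satisfies every budget strictly. Lagrangian duality therefore gives

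$$
h(P)=\min_{\theta\ge0}\Big(\sum_l\theta_l+\sum_{e\in P}\psi_e(\theta)\Big).
$$

The test guesses $\theta\in[0,B]^L$ with coordinates that are multiples of $\varepsilon B/(2L)$. It uses weights $x_e$ that are multiples of $\varepsilon B/(4N)$ and satisfy $\psi_e(\theta)\le x_e\le\psi_e(\theta)+\varepsilon B/(2N)$. It accepts if

$$
\sum_l\theta_l+x(P)\le(1+\varepsilon)B. \tag{6}
$$

This needs one counter with $O(N/\varepsilon)$ values. The left side is at least $h(P)$, so every accepted path has $h(P)\le(1+\varepsilon)B$.

If $h(P)\le B$, an optimal $\theta$ lies in $[0,B]^L$, because $\psi_e\ge0$. Rounding it up increases no $\psi_e$ and adds at most $\varepsilon B/2$ to $\sum_l\theta_l$. The weights add at most another $\varepsilon B/2$, so (6) holds.

For a scenario set, use one inequality (6) per scenario, with $\theta=0$ and the delays of that scenario rounded up as weights. □

## Appendix C Proof of Proposition 2

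We use the following device, called *tracking*. Suppose a nonnegative vector of dimension $d$ is multiplied by at most $N$ nonnegative matrices, and all entries are rationals of polynomial length. After each product, round every entry up to a binary floating-point number with $O(\log(N/\xi))$ significant bits. Each final entry is then overestimated by a factor of at most $1+\xi$. Nonzero entries have polynomially bounded exponents. An automaton can therefore maintain the vector with $\mathrm{poly}(|I|,1/\xi)^d$ states.

For $B=0$, track the probabilities that the delay so far is zero and that it is positive. Assume from now on that $B>0$. We split delays into small and large values, as in [11], and use exponential tilting [15] to obtain relative error.

### C.1 Rounding and tilted means

Put $r=20/\kappa$, $u=Nr^4$ and $\gamma=Nr=u/r^3$. Define

$$
X_e=\min\{\lfloor\eta_e\,ru/B\rfloor,\ 2ru\},\qquad X=\sum_{e\in P}X_e.
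$$

Since $N\le u$ and $r\ge20$,

$$
X>ru\ \Rightarrow\ \eta(P)>B,\qquad\quad\eta(P)>(1+\kappa)B\ \Rightarrow\ X>(r+10)u. \tag{7}
$$

Call $X_e$ *small* if $X_e\le\gamma$ and *large* otherwise. The *pattern* $\omega$ records which arcs of $P$ are large, and their values. For $z\ge1$, let

$$
m_e(z)=\frac{\mathbb E[X_ez^{X_e};\,X_e\le\gamma]}{\mathbb E[z^{X_e};\,X_e\le\gamma]},\qquad\bar m(z)=\sum_{e\in P}\lfloor m_e(z)\rfloor,
$$

with $m_e=0$ if $X_e$ is never small. The derivative of $m_e$ with respect to $\ln z$ is the variance of a variable in $[0,\gamma]$ with mean $m_e$. Thus

$$
0\le\frac{d\,m_e}{d\ln z}\le\gamma m_e. \tag{8}
$$

Condition on $\omega$ and reweight the law proportionally to $z^X$. The small variables remain independent. Under this *tilted* law, $X$ has mean

$$
\Phi_z(\omega)=\sum_{e\text{ large}}X_e+\sum_{e\text{ small}}m_e(z)
$$

and variance at most $\gamma\Phi_z(\omega)$. We approximate this mean by

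$$
\varphi_z=\bar m(z)+NT_z,\qquad T_z=\sum_{e\text{ large}}\Big\lfloor\frac{X_e-\lfloor m_e(z)\rfloor}{N}\Big\rfloor\ge0.
$$

A small arc loses less than $1$, and a large arc loses less than $N<X_e/r$. Hence $0\le\Phi_z-\varphi_z\le N+\Phi_z/r$, and so

$$
\varphi_z\le(r+6)u\ \Longrightarrow\ \Phi_z\le\varphi_z+2u. \tag{9}
$$

Let $p_{\min}$ be the least positive probability in the input. Let $\mathcal Z$ consist of the powers of $1+r/u$, from $1$ up to the first power $z^*\ge\gamma/p_{\min}$. This set has polynomial size. Under tilt $z^*$, a small variable falls below its largest possible small value with probability at most $1/(p_{\min}z^*)\le1/\gamma$. Its mean is therefore within $1$ of that value, and

$$
X\le\Phi_{z^*}+N\quad\text{always}. \tag{10}
$$

### C.2 The test

Guess $1=z_0<\dots<z_k$ in $\mathcal Z$, with $0\le k\le r+2$. Using exact counters, verify that

- (i) $\bar m(z_j)-\bar m(z_{j-1})\le2u$ for $1\le j\le k$;
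- (ii) $\bar m(z_k)>(r+1)u$ or $z_k=z^*$.

Define sets of patterns

$$
W_0=\{\varphi_{z_0}>(r+1)u\},\qquad W_j=\{(r+1)u<\varphi_{z_j}\le(r+6)u\}\quad(j\ge1),
$$

and the statistic

$$
Q=\Pr[W_0]+\sum_{j=1}^kz_j^{-(r+10)u}\,\mathbb E[z_j^X;W_j].
$$

For each $j$, track the numbers $\mathbb E[z_j^X;\ \min\{T_{z_j},2r^5\}=i]$ for $0\le i\le2r^5$. By independence, reading an arc multiplies this vector by a nonnegative matrix that depends only on the arc and on $z_j$. Together with the counters, these $O(r^6)$ numbers give an estimate $\tilde Q\in[Q,(1+1/r)Q]$.

Accept if (i) and (ii) hold and $\tilde Q\le(1+1/r)^2q$. The number of states is $|I|^{\mathrm{poly}(r)}$.

### C.3 Accepted paths have a small tail

Take a pattern outside $W_0\cup\dots\cup W_k$. We claim that $\varphi_{z_j}\le(r+1)u$ for all $j$. This holds for $j=0$. If it holds for $j-1$, then (8), (i) and (9) give

$$
\varphi_{z_j}\le\Phi_{z_j}\le\Phi_{z_{j-1}}+2u+N\le(r+6)u.
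$$

The pattern is not in $W_j$, so the claim follows.

Since $\bar m(z_k)\le\varphi_{z_k}$, condition (ii) forces $z_k=z^*$. By (9) and (10), $X\le(r+4)u$ on this pattern. Thus the event $X>(r+10)u$ is covered by the sets $W_j$. Markov's inequality on each $W_j$ with $j\ge1$ yields

$$
\Pr[X>(r+10)u]\le Q\le(1+1/r)^2q\le(1+\kappa)q.
$$

Now apply (7).

### C.4 Paths with a small tail are accepted

Suppose $\Pr[\eta(P)>B]\le q$. By (7), $\Pr[X>ru]\le q$.

*Choice of tilts.* Start from $z_0=1$. Until (ii) holds, let $z_j$ be the first element of $\mathcal Z$ at which $\bar m\ge\bar m(z_{j-1})+u$, or $z^*$ if there is none. This takes at most $r+2$ steps.

At the grid point just before $z_j$, we have $\bar m<\bar m(z_{j-1})+u\le(r+2)u$. By (8), one grid step multiplies each $m_e$ by at most $e^{1/r^2}$. It therefore raises $\bar m$ by at most $2ru(e^{1/r^2}-1)+N\le u$. This proves (i).

*The first term of $Q$.* For $\omega\in W_0$ we have $\Phi_1>(r+1)u$. Chebyshev's inequality gives

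$$
\Pr[X\le ru\mid\omega]\le\frac{\gamma\Phi_1}{(\Phi_1-ru)^2}\le\frac{\gamma(r+1)}{u}\le\frac2{r^2}.
$$

Hence $\Pr[W_0]\le q/(1-2/r^2)$.

*The other terms.* Let $j\ge1$, $z=z_j$ and $\omega\in W_j$. By (9), the tilted mean lies in $((r+1)u,(r+8)u]$, and the tilted variance is at most $2u^2/r^2$. So $ru<X<(r+9)u$ with tilted probability at least $1/2$. It follows that

$$
\mathbb E[z^X\mid\omega]\le2z^{(r+9)u}\Pr[X>ru\mid\omega].
$$

Since $z^u\ge(1+r/u)^u\ge2^r$, the $j$th term of $Q$ is at most $2^{1-r}q$. Altogether, for $r\ge20$,

$$
Q\le\Big(\frac1{1-2/r^2}+(r+2)2^{1-r}\Big)q\le(1+1/r)q,
$$

and the test accepts. □

## Appendix D Proof of Theorem 5.1

The next lemma prevents errors from accumulating along the route.

**Lemma D.1.** *Let $Y$ and $Y'$ be vectors of independent nonnegative integer variables, with $\Pr[Y_j>k]\le(1+\kappa)\Pr[Y'_j>k]$ for all $j$ and all $k\ge0$. Let $\mathcal E$ be an increasing set of vectors. Suppose each member of $\mathcal E$ has at most $K$ witnessing coordinates, in the sense that it stays in $\mathcal E$ when all other coordinates are set to zero. Then*

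$$
\Pr[Y\in\mathcal E]\le(1+\kappa)^K\Pr[Y'\in\mathcal E].
$$

*Proof.* Independently keep each $Y_j$ with probability $1/(1+\kappa)$, and otherwise set it to zero. The resulting vector $Y''$ is stochastically dominated by $Y'$, so $\Pr[Y''\in\mathcal E]\le\Pr[Y'\in\mathcal E]$. Given $Y\in\mathcal E$, its witnessing coordinates are all kept with probability at least $(1+\kappa)^{-K}$. □

### D.1 Levels and backlog

Put $\kappa=\varepsilon/K$ and $M=12/\varepsilon^3$. For a plan, let $g_j=2(\beta_j+\mu_j)/M$. By Lemma A.1,

$$
g_i+\dots+g_j\le\frac{2(1+2\Lambda)}{M}C_{ij}\le\varepsilon C_{ij}. \tag{11}
$$

The *level* $\ell_j(x)$ is the number of $k\in\{0,\dots,M\}$ with $x>kg_j$. Level $\ell$ has value $y_j(\ell)=\ell g_j$ if $\ell\le M$, and value $\infty$ if $\ell=M+1$. For $x\ge0$, including the case $g_j=0$,

$$
y_j(\ell_j(x))\ge x,\qquad\text{and}\qquad y_j(\ell_j(x))\le x+g_j\ \text{ if }x\le2(\beta_j+\mu_j). \tag{12}
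$$

A level vector $Z$ is *$c$-overloaded* if $\sum_{l=i}^jy_l(Z_l)>cC_{ij}$ for some short pair. The set of such vectors satisfies the hypothesis of Lemma D.1.

We detect overload with a rounded form of Lindley's recursion [16]. Fix $c=1+8\varepsilon$, put $V_0=0$, and define

$$
x_j=\max\{0,\ V_{j-1}+y_j(Z_j)-c\beta_j\}.
$$

The recursion *fails* and stops if $x_j>c\mu_j$. Otherwise it sets $V_j=y_j(\ell_j(x_j))$, which lies in $[x_j,x_j+g_j]$ by (12). We claim that

$$
Z\text{ is }(1+8\varepsilon)\text{-overloaded}\ \Rightarrow\ \text{the recursion fails}\ \Rightarrow\ Z\text{ is }(1+5\varepsilon)\text{-overloaded}. \tag{13}
$$

For the first implication, take an overloaded pair $(i,j)$. Unless the recursion has already failed, $x_j\ge\sum_{l=i}^j(y_l(Z_l)-c\beta_l)>c\mu_j$.

For the second, suppose it fails at $j$ although $Z$ is not $(1+5\varepsilon)$-overloaded. Let $i\le j$ be the largest index with $V_{i-1}=0$. Then $x_l>0$ for $i\le l\le j$. Lemma A.1 gives $\sum_{l=i}^jy_l(Z_l)\le(1+7\varepsilon)C_{ij}$. By (11),

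$$
x_j\le\sum_{l=i}^j\big(y_l(Z_l)+g_l-c\beta_l\big)\le cC_{ij}-c\sum_{l=i}^j\beta_l=c\mu_j,
$$

a contradiction.

### D.2 The expansion

Let $\mathcal Q$ contain $0$ and the powers of $1/(1+\kappa)$, from $1$ down to the first one below $p_{\min}^N$. This set has polynomial size. Any tail probability of a path can be rounded up to it within a factor $1+\kappa$.

The automaton guesses blocks, buffers and margins, and checks (P1) and (P2) as in Algorithm 1. For block $j$ it also guesses $q_{j0}\ge\dots\ge q_{jM}$ in $\mathcal Q$. For each $k$, it requires the test of Proposition 2, with threshold $kg_j$ and probability $q_{jk}$, to accept $P_j$.

These guesses define independent levels $Z_j\in\{0,\dots,M+1\}$ with $\Pr[Z_j>k]=q_{jk}$. Driven by $Z$, the recursion is a Markov chain with $M+1$ backlog levels and an absorbing failure state. Its $j$th transition matrix is determined by the guesses for blocks $j-1$ and $j$.

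The automaton tracks the law of this chain, as in Appendix C. If $\pi$ is the failure probability, it ends with an estimate $\tilde\pi\in[\pi,(1+\varepsilon)\pi]$. It has $|I|^{\mathrm{poly}(1/\varepsilon)}$ states. Form the expansion as in Appendix B, and give each accepting state the label

$$
\hat\rho=\min\{1,(1+\kappa)^K\tilde\pi\}.
$$

*Proof of part (a).* Fix a lift, and put $Y_j=\ell_j(\eta(P_j)/(1+\kappa))$. These variables are independent, because the blocks are arc-disjoint. The accepted tests give $\Pr[Y_j>k]\le(1+\kappa)q_{jk}$.

If $Y$ is not $(1+8\varepsilon)$-overloaded, then (12) gives $\eta(P_{ij})\le(1+\kappa)(1+8\varepsilon)C_{ij}$ for all short pairs. In that case $R$ tolerates $(1-10\varepsilon)\eta$, by Theorem 3.1(a). Lemma D.1 and (13) now yield

$$
\rho(R,(1-10\varepsilon)\eta)\le\Pr[Y\text{ is }(1+8\varepsilon)\text{-overloaded}]\le(1+\kappa)^K\pi.
$$

The left side is therefore at most $\hat\rho$. □

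*Proof of part (b).* Use the plan of Theorem 3.1(b), and let $q_{jk}$ be $\Pr[\eta(P_j)>kg_j]$ rounded up to $\mathcal Q$. All tests can accept, so these guesses give a lift. With $Y'_j=\ell_j(\eta(P_j))$, we have $\Pr[Z_j>k]\le(1+\kappa)\Pr[Y'_j>k]$.

If $R$ tolerates a realization $\eta$, then $\eta(P_{ij})\le(1+4\varepsilon)C_{ij}$ for all pairs. In particular, $\eta(P_j)\le2(\beta_j+\mu_j)$. By (11) and (12), $Y'$ is then not $(1+5\varepsilon)$-overloaded. By (13) and Lemma D.1,

$$
\pi\le\Pr[Z\text{ is }(1+5\varepsilon)\text{-overloaded}]\le(1+\kappa)^K\rho(R,\eta).
$$

Hence $\hat\rho\le(1+\kappa)^{2K}(1+\varepsilon)\rho(R,\eta)\le(1+4\varepsilon)\rho(R,\eta)$. □

## Appendix E Proof of Theorem 6.1

We run Algorithm 1 one block at a time, so that its counters need not be stored.

*Allowances.* A test with budget zero only forbids certain arcs. A test with budget $B>0$ consists of a guess $\theta$ and a fixed number of inequalities (6). At the start of each block, guess an *allowance* for each inequality of each running test. This is a multiple of $\varepsilon B/K$ in $[0,2B]$ that bounds the weight of the block. A test may instead be abandoned, in which case it counts as rejecting.

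Store only the sums of allowances. Accept a test if, for each of its inequalities, $\sum_l\theta_l$ plus this sum is at most $(1+2\varepsilon)B$. A test spans at most $K$ blocks, so every path it accepted before is still accepted.

Conversely, suppose each block exceeds its allowances by a factor of at most $1+3\varepsilon$. Then acceptance implies $h(P)\le(1+2\varepsilon)(1+3\varepsilon)B$. The argument of Appendix B shows that the route is $(1-11\varepsilon)U$-robust.

The number of states between blocks, and of guesses per block, is now $(\varepsilon^{-1}\log H)^{\mathrm{poly}(1/\varepsilon)}$. We use dynamic programming over triples (node, service time, state), with times that are multiples of $\varepsilon$.

*Computing a transition.* We are given two pairs (node, time), a buffer, a margin and $k=\mathrm{poly}(1/\varepsilon)$ allowances. We need a block joining the pairs that exceeds no allowance by a factor above $1+3\varepsilon$, and costs no more than any block within the allowances. A positive buffer means a single arc, which is checked directly. Otherwise we work in the acyclic time-expanded graph for the given margin. We use repeated doubling with rounding; a related approximate dynamic program appears in [17].

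Handle zero allowances by deleting arcs, and scale the other allowances to $1$. Add $\varepsilon/N$ to every weight. Put $\varepsilon'=\varepsilon/(1+\lceil\log_2N\rceil)$, and round weights up to powers of $1+\varepsilon'$.

A table stores the cheapest path found for each pair of vertices and each rounded weight vector with entries at most $1+3\varepsilon$. Round $0$ inserts single arcs. Each later round keeps the existing entries and concatenates pairs of them, rounding the summed vectors up.

Stored vectors never underestimate weights. By induction, after round $i$ every path within the allowances that has at most $2^i$ arcs is matched by an entry of no greater cost. The vector of that entry is at most $(1+\varepsilon')^{i+1}$ times the shifted weight of the path. Since $(1+\varepsilon)e^{\varepsilon}\le1+3\varepsilon$, no required entry is discarded, and $\lceil\log_2N\rceil$ rounds suffice.

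There are $(\varepsilon^{-1}\log N)^{O(k)}$ rounded vectors. Applying $(\log x)^d\le d^{O(d)}x$ to $x=N$ and $x=H$ bounds the total time by $2^{\mathrm{poly}(1/\varepsilon)}(|I|H)^{O(1)}$. □

## Appendix F Proof of Theorem 6.2

We make the windows encode forbidden pairs of nodes, in the sense of [18], at one fixed distance.

### F.1 Forbidden pairs

Take a layered graph with the depots in layers $0$ and $m$. All nominal times are zero, and all arcs have the same deviation $\hat t$. A path with $x$ arcs then has a worst-case delay $g(x)$ depending only on $x$.

Given a positive integer $\Gamma$, we choose integers $\sigma$ and $F$ so that $f(x)=g(x)-\sigma x$ satisfies

$$
f(\Gamma)=F,\qquad f(x)\le F-1\quad\text{for all integers }x\ge0,\ x\ne\Gamma. \tag{14}
$$

- For the cardinality-constrained set with budget $\Gamma$, or one knapsack with $\Delta=2\Gamma$, take $\hat t=2$, $\sigma=1$ and $F=\Gamma$. Here $g(x)=2\min\{x,\Gamma\}$, and (14) is immediate.
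- For the ellipsoid with $\Omega=1$, let $\Gamma$ be a perfect square. Take $\hat t=18\Gamma^{3/2}$, $\sigma=9\Gamma$ and $F=9\Gamma^2$. Then $g(x)=\hat t\sqrt x$ and $f(x)=F-9\Gamma(\sqrt x-\sqrt\Gamma)^2$. For $x\ne\Gamma$ we have $|\sqrt x-\sqrt\Gamma|\ge1/(3\sqrt\Gamma)$, which gives (14).

Each customer is either *late-opening*, with $(\alpha,\omega)=(1,0)$, or *early-closing*, with $(\alpha,\omega)=(0,1)$. In layer $i$, its window is

$$
[\sigma i+\alpha,\ \sigma i+F+1-\omega].
$$

The depots have window $[0,\sigma m+F+1]$ and $\alpha=\omega=0$. By (1), a route is $U$-robust if and only if

$$
\alpha_{r_s}+\omega_{r_p}\le1+F-f(p-s)\qquad\text{for all }s<p.
$$

By (14), this fails exactly when a late-opening customer is followed, $\Gamma$ layers later, by an early-closing one. The violation is then one time unit. It persists under $(1-\varepsilon)U$ whenever $\varepsilon g(\Gamma)<1$, which permits $\varepsilon=\Theta(\Gamma^{-k})$.

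### F.2 The three bounds

*Proof of part (a).* Take a 3-SAT formula with $\nu$ variables, and let $\Gamma=2\nu$. For the ellipsoid, add $O(\nu)$ dummy variables to make $\Gamma$ a square. Build one *pass* of $\Gamma$ layers for each clause. In a pass, each variable occupies two layers and offers two branches. The *true* branch is late-opening and then early-closing. The *false* branch is early-closing and then late-opening.

Equal choices for a variable in consecutive passes create no forbidden pair, while different choices create one. So a route is $U$-robust if all its passes choose the same assignment. Otherwise it is not even $(1-\varepsilon)U$-robust.

Duplicate each node to record whether the clause of the current pass has been satisfied so far, and let routes leave a pass only if it has. A $U$-robust route then exists if the formula is satisfiable. If it is not, no $(1-\varepsilon)U$-robust route exists.

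All numbers are polynomially bounded, which proves strong NP-hardness. Since $\varepsilon^{-1/k}=O(\nu)$, an algorithm with the stated running time would solve 3-SAT in time $2^{o(\nu)}$ times a polynomial. □

*Proof of part (b).* Use two passes and no clause records, so that $n=8\nu$. For each assignment $x$, the route $(x,x)$ is $U$-robust and has a lift.

Suppose the lifts for $x\ne y$ share a node in the last layer of the first pass. Say the lift for $x$ can start service there no later than the lift for $y$. Its prefix, followed by the suffix of the other lift, is a lift of $(x,y)$. That route is not $(1-\varepsilon)U$-robust, contrary to (2). The expansion therefore has at least $2^\nu=2^{n/8}$ nodes. □

*Proof of part (c).* Use the cardinality-constrained instance of part (a). Let each delay independently equal $2$ with probability $q=m^{-\Gamma-1}/3$, and $0$ otherwise. Put $\delta=q^\Gamma/3$.

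If the formula is satisfiable, some route tolerates any $\Gamma$ delayed arcs. Its risk is at most $(mq)^{\Gamma+1}=\delta$.

Otherwise every route contains a forbidden pair. It fails under $(1-\varepsilon)\eta$ whenever all $\Gamma$ arcs between that pair are delayed. Its risk is thus at least $q^\Gamma>(1+\varepsilon)\delta$. The guarantee of Corollary 1(c), with $1/\varepsilon=O(\nu)$, distinguishes the two cases. □
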